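\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bkappa}{\boldsymbol\kappa}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rank}{rank}

\title[Latent frames on the Stiefel manifold]{Bayesian nonparametric inference for latent frames on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In hierarchical principal components analysis, each of $n$ subjects has its own $p$-frame in $\mathbb R^d$, seen only through $m$ Gaussian observations. For fixed $p<d$, we determine when and how fast the population distribution of the frames, modulo the symmetries of the covariance matrix, can be learned nonparametrically. If the subjects share their eigenvalues, it is identifiable exactly when $m\geq d-d_1$, where $d_1$ is the largest multiplicity. For bounded subject-specific eigenvalues, the threshold is $p$ if the noise level is common and $p+1$ if it is not. For known common eigenvalues, we find the minimax rate, up to constants, for every $n$ and every identifying $m$. This is done for H\"older densities in $L_1$ and, in latent dimension at least three, for arbitrary distributions in Wasserstein distance. With unknown common eigenvalues and $m$ at most an explicit power of $n$, Dirichlet process mixtures of matrix Langevin kernels with standard priors attain the minimax Wasserstein rate $(\log n+\sqrt{m\log n})^{-1}$ at every true distribution. With a light-tailed prior on a common concentration parameter, they are also strongly consistent at continuous positive latent densities.
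\end{abstract}

\maketitle

\section{Introduction}

Orthonormal frames often enter a statistical model without being observed. In principal components analysis of several groups or subjects, each has its own frame of leading eigenvectors, and the variation of these frames across the population is a distribution on the Stiefel manifold. \citet{hoffa} modelled it with a matrix Bingham distribution. \citet{lrd} introduced Dirichlet process (DP) mixtures of matrix Langevin kernels as nonparametric priors on this manifold, and proposed them both for observed frames and for the latent part of a hierarchical model. Their consistency theory covers observed frames.

The latent case raises different questions. When each of $n$ subjects supplies a fixed number $m$ of observations, no individual frame is estimated consistently, and the population distribution need not be determined by the data at all. We answer three questions for the Gaussian spiked covariance model in fixed dimension.

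First, how many observations per subject are needed? We find the exact threshold for common eigenvalues, for bounded subject-specific spikes, and for bounded subject-specific spikes and noise levels. In the first case the obstruction below the threshold is geometric, and persists for every rotation-equivariant sampling model.

Second, what does it cost not to observe the frames? For known common eigenvalues, we find the minimax rate for a H\"older density jointly in $n$ and $m$, with no logarithmic gap. For smoothness $\beta$ and latent dimension $D$, it runs from $(\log n)^{-\beta}$ at fixed $m$ to the rate for observed frames, which is reached exactly when $m\gtrsim n^{2/(2\beta+D)}$. A parallel result holds for arbitrary distributions in Wasserstein distance when $D\geq3$.

Third, do the priors of \citet{lrd} work? For $m$ between the threshold and an explicit power of $n$, both of their models attain the minimax Wasserstein rate, with unknown common eigenvalues and no assumption on the true distribution. Their location mixture with a Weibull prior also recovers a continuous positive latent density in Hellinger distance.

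The closest earlier work is by \citet{haff}, who obtained logarithmic minimax rates for Wishart mixtures with fixed degrees of freedom, nonsingular Wishart matrices and a smooth mixing density on the whole positive definite cone. Here the mixing distribution is singular, and $m$ may be smaller than $d$ or grow with $n$. \citet{vinayak} found the rate $(m\log n)^{-1/2}$ for binomial mixtures when $\log n\lesssim m\leq n^{2/9-\epsilon}$. Additive deconvolution in Wasserstein distance is treated by \citet{dedecker}, and with vanishing noise by \citet{durot}. The group size needed to identify a \emph{finite} mixture is studied by \citet{vs} and \citet{wei}. Our obstruction uses the traceless tensors of \citet{weyl}; see also \citet{kv}. Special cases of it are known from Radon transforms on Grassmannians \citep{grinberg} and as the ghost effect in crystallography \citep{matthies}. Passing from a posterior rate for the data density to one for a latent quantity through an inversion inequality follows \citet{nguyen} and \citet{knapik}. Our main tool is such an inequality that holds down to the identifiability threshold and is uniform in $m$.

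Section \ref{sec:geom} collects the geometric facts we need. Section \ref{sec:model} gives the model and the theorems, and Section \ref{sec:inf} discusses sampling and two examples. The proofs are in the appendix.

\section{Geometry of the Stiefel manifold and its quotients}
\label{sec:geom}

Fix $1\leq p<d$. Write $M(d,p)$ for the real $d\times p$ matrices, $\|\cdot\|$ for the Frobenius norm, and
\[
V_{p,d}=\{X\in M(d,p):X^TX=I_p\}.
\]
This manifold has dimension $D_*=p(2d-p-1)/2$ and Haar probability measure $\lambda$. For $\theta=(\tau_1,\ldots,\tau_p,\sigma^2)$, with spikes $\tau_1\geq\cdots\geq\tau_p>0$ and noise level $\sigma^2>0$, put
\begin{equation}
\Sigma_\theta(X)=X\diag(\tau)X^T+\sigma^2I_d.
\end{equation}
Fix a true value $\theta_0$, and let $d_1\geq\cdots\geq d_h$ be the multiplicities of the distinct eigenvalues of $\Sigma_{\theta_0}(X)$. Define
\begin{equation}
\cO=\Sigma_{\theta_0}(V_{p,d}),\qquad D=\dim\cO=\sum_{i<j}d_id_j,\qquad r=d-d_1.
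\end{equation}
The flag manifold $\cO$ is the quotient of $V_{p,d}$ by the group $H$ of matrices in $O(p)$ that commute with the true $\diag(\tau)$; see \citet{szwagier} for its role in principal components analysis. If the spikes are distinct, then $\cO$ is the space of frames up to the signs of their columns, $D=D_*$ and $r=p$. If they are all equal, $\cO$ is a Grassmannian.

We identify functions on $\cO$ with $H$-invariant functions on $V_{p,d}$, and also write $\lambda$ for the invariant probability measure on $\cO$. The image on $\cO$ of a distribution $F$ on $V_{p,d}$ is $\bar F$. If $F$ has density $f$, then $\bar F$ has density $\bar f$, the average of $f$ over $H$.

Since $O(d)$ acts smoothly and transitively, two points at distance $t$ in either compact manifold are related by some $Q\in O(d)$ with $\|Q-I\|\leq Ct$. Let $\cP_L$ be the restrictions to $V_{p,d}$ of polynomials of degree at most $L\geq1$, and $\cP_L^H$ the $H$-invariant ones. Along the rotations of a coordinate plane, $u\in\cP_L$ is a trigonometric polynomial of degree at most $L$. The generators of these rotations span the Lie algebra of $O(d)$, so Bernstein's inequality gives
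\begin{equation}
\label{eq-bern}
\|u(Q\,\cdot)-u\|_s\leq CL\|Q-I\|\,\|u\|_s,\qquad s=1,\infty.
\end{equation}
In particular $u$ is determined by its values on a $c/L$-net, whence
\begin{equation}
\label{eq-dim}
\dim\cP_L\leq CL^{D_*},\qquad \dim\cP_L^H\leq CL^D.
\end{equation}
For $0<\delta\leq1$, let $\cA_\delta u(X)$ be the average of $u(QX)$ under the density on $O(d)$ proportional to $(\delta-\|Q-I\|)_+$. This operator is self-adjoint, contracts $L_1$ and $L_\infty$, and commutes with averaging over $H$. Translating the density by $Q_0$ changes it by at most $C\|Q_0-I\|/\delta$ in $L_1$. So for bounded $\phi$ on $\cO$,
\begin{equation}
\label{eq-smooth}
\Lip(\cA_\delta\phi)\leq C\|\phi\|_\infty/\delta .
\end{equation}

\section{Bayesian nonparametric model for latent frames}
\label{sec:model}

Let $X_1,\ldots,X_n$ be unobserved i.i.d.\ draws from a distribution $F$ on $V_{p,d}$. For subject $i$ we observe $Y_i\in M(d,m)$, where, independently across subjects,
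\begin{equation}
\label{eq-model}
\text{given }X_i,\text{ the columns of }Y_i\text{ are i.i.d. }N_d(0,\Sigma_\theta(X_i)).
\end{equation}
Write $q_\Sigma$ for the density of $m$ independent $N_d(0,\Sigma)$ columns. For a finite signed measure $\nu$ put $q_\nu=\int q_\Sigma\,\nu(\dif\Sigma)$, written $q_u$ when $\nu$ has density $u$ on $\cO$. The density of $Y_i$ is $q_{F,\theta}=\int q_{\Sigma_\theta(X)}F(\dif X)$. The true density is $q_0=q_{F_0,\theta_0}=q_{\bar F_0}$.

We use the Hellinger and Wasserstein distances
\[
d_H(q,q')^2=\frac12\int(\sqrt q-\sqrt{q'})^2,\qquad
W_1(\mu,\mu')=\sup_{\Lip(\phi)\leq1}\int\phi\,\dif(\mu-\mu').
\]

\subsection{Identifiability}

The data depend on $F_0$ only through $\bar F_0$. The first theorem says when they determine it.

\begin{theorem}
\label{th-id}
If $m\geq r$, then $q_{F,\theta}=q_{F_0,\theta_0}$ implies $\theta=\theta_0$ and $\bar F=\bar F_0$. If $m<r$, there is a nonzero real-analytic function $w:\cO\to\mathbb R$ with $\int w\,\dif\lambda=0$ and $q_w=0$.
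\end{theorem}

\begin{remark}
For $m<r$, a density $f$ on $\cO$ that is bounded away from zero cannot be distinguished from $f+\epsilon w$. No prior is therefore consistent at all smooth positive densities. The normalized positive and negative parts of $w$ are even mutually singular and indistinguishable. The proof does not use normality or independence of the columns: the same $w$ works whenever replacing $\Sigma$ by $Q\Sigma Q^T$, $Q\in O(d)$, replaces the law of $Y$ by that of $QY$.
\end{remark}

One may also let the eigenvalues vary between subjects.

\begin{theorem}
\label{th-vary}
Replace $\theta$ in \eqref{eq-model} by $\theta_i$, where the pairs $(X_i,\theta_i)$ are i.i.d. Allow all joint laws under which the spikes are bounded and the noise level is bounded away from zero and infinity.
\begin{itemize}
\item[(a)] Among laws with a nonrandom, unknown noise level, the distribution of $\Sigma_{\theta_i}(X_i)$ is identifiable if and only if $m\geq p$.
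\item[(b)] Among all these laws, it is identifiable if and only if $m\geq p+1$.
\end{itemize}
\end{theorem}

The positive statements rest on a quantitative inequality. Fix $b>1$, let $\cS$ be the symmetric $d\times d$ matrices with eigenvalues in $[1/b,b]$, and for $s\in[1/b,b]$ put
\[
\cK_m(s)=\{\Sigma\in\cS:\rank(\Sigma-sI)\leq m\},\qquad \psi_m(L)=\min(L,L^2/m).
\]
For large $b$ and $m\geq r$, we have $\cO\subset\cK_m(s)$ with $s$ an eigenvalue of multiplicity $d_1$. For $m\geq d$, $\cK_m(s)=\cS$.

\begin{theorem}
\label{th-inv}
There is $C=C(d,b)$ such that for all $m\geq1$, $L\geq1$, probability measures $\mu,\mu'$ on $\cK_m(s)$, and Lipschitz functions $\phi$ on the union of their supports,
\begin{equation}
\label{eq-inv}
\Big|\int\phi\,\dif(\mu-\mu')\Big|\leq
\frac{C\Lip(\phi)}{L}\|\mu-\mu'\|_{TV}+Ce^{C\psi_m(L)}\|\phi\|_\infty\,d_H(q_\mu,q_{\mu'}).
\end{equation}
In particular,
\begin{equation}
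\label{eq-invW}
W_1(\mu,\mu')\leq C/L+Ce^{C\psi_m(L)}d_H(q_\mu,q_{\mu'}).
\end{equation}
\end{theorem}

\subsection{Minimax rates}

We return to common eigenvalues. For $\beta\geq0$ define
\begin{equation}
\label{eq-rate}
\begin{gathered}
N=n^{1/(2\beta+D)},\qquad \bar m=\min(m,N^2),\qquad \ell=\log(eN^2/\bar m),\\
\Lambda_\beta(n,m)=\max\big(\ell,\sqrt{\bar m\ell}\,\big).
\end{gathered}
\end{equation}
For $\beta>0$ and $R>1$, let $\mathcal F_\beta(R)$ be the densities on $\cO$ that extend to functions on the symmetric matrices with H\"older $C^\beta$ norm at most $R$.

\begin{theorem}
\label{th-minimax}
Let $\theta_0$ be known. The following hold for all $n\geq1$ and $m\geq r$, with constants depending only on $d,p,\theta_0,\beta,R$.
\begin{itemize}
\item[(a)] For $\beta>0$,
\[
\inf_{\hat f}\sup_{f\in\mathcal F_\beta(R)}E\|\hat f-f\|_1\asymp\Lambda_\beta(n,m)^{-\beta}.
\]
\item[(b)] With the supremum over all probability measures on $\cO$,
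\[
\inf_{\hat\mu}\sup_{\mu}EW_1(\hat\mu,\mu)\gtrsim\Lambda_0(n,m)^{-1},
\]
and the reverse inequality holds if $D\geq3$.
\end{itemize}
\end{theorem}

\begin{remark}
If $m\leq N^{2-\eta}$ for a fixed $\eta>0$, then $\Lambda_\beta(n,m)$ is of order
\[
L_n=\log n+\sqrt{m\log n}.
\]
So raising $m$ from $r$ to $\log n$ changes the risk by at most a constant factor. At the other end, $\Lambda_\beta(n,m)\asymp N$ if and only if $m\gtrsim N^2$. This is the point from which the usual rate $n^{-\beta/(2\beta+D)}$ for observed frames is attainable.
\end{remark}

\subsection{Posterior contraction and consistency}

The kernel of \citet{lrd} is
\[
g(X,G,\bkappa)=\etr(\diag(\bkappa)G^TX)/Z(\bkappa),\qquad G\in V_{p,d},\quad \bkappa\in\mathbb R_+^p.
\]
Let $P_0$ be a distribution on $V_{p,d}$, $\pi_{\bkappa}$ one on $\mathbb R_+^p$, and $\alpha>0$. The density of $F$ is modelled either as the location-scale mixture
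\begin{equation}
\label{eq-ls}
f(X)=\int g(X,G,\bkappa)P(\dif G\,\dif\bkappa),\qquad P\sim DP(\alpha P_0\times\pi_{\bkappa}),
\end{equation}
or as the location mixture
\begin{equation}
\label{eq-loc}
f(X)=\int g(X,G,\bkappa)P(\dif G),\qquad (P,\bkappa)\sim DP(\alpha P_0)\times\pi_{\bkappa}.
\end{equation}
Independently, $\theta$ has a prior $\pi_\theta$ on a compact set $\Theta$ of parameter values. Call the joint prior $\Pi$, and the posterior given $Y_1,\ldots,Y_n$ $\Pi_n$. We assume that, for some positive constants $a,c,C,\kappa_0$,
\begin{itemize}
\item[(P1)] $P_0$ has a density bounded away from zero;
\item[(P2)] $\pi_{\bkappa}$ has a density at least $c\exp(-C\|\bkappa\|^a)$ on $[\kappa_0,\infty)^p$;
\item[(P3)] $\pi_\theta(\|\theta-\theta_0\|\leq t)\geq ct^{p+1}$ for $0<t\leq1$.
\end{itemize}

\begin{theorem}
\label{th-post}
Consider model \eqref{eq-ls} or \eqref{eq-loc} under (P1)--(P3), and let $0<\gamma<1/(1+2a+D_*/2)$. There are constants $M,C$ such that, for $n\geq2$, $r\leq m\leq n^\gamma$ and every probability measure $F_0$ on $V_{p,d}$,
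\[
E\,\Pi_n\Big(\|\theta-\theta_0\|+W_1(\bar F,\bar F_0)>\frac{M}{\log n+\sqrt{m\log n}}\Big)\leq Cn^{-2}.
\]
\end{theorem}

By the lower bound in Theorem \ref{th-minimax}(b), this rate is optimal, even if $\theta_0$ is known. For fixed $m\geq r$, the posterior of $\bar F$ is almost surely weakly consistent at every $F_0$, including those with atoms. We next consider strong consistency for the latent density.

\begin{theorem}
\label{th-strong}
In the setting of Theorem \ref{th-post}, take model \eqref{eq-loc} with $a>(D_*+1)/2$, and assume also that $\pi_{\bkappa}(\|\bkappa\|>t)\leq C\exp(-ct^a)$. If $F_0$ has a continuous, strictly positive density $f_0$, then for every sequence $r\leq m_n\leq n^\gamma$ and every $\epsilon>0$,
\[
\Pi_n\big(d_H(\bar f,\bar f_0)>\epsilon\big)\rightarrow0\quad\text{almost surely}.
\]
\end{theorem}

\begin{remark}
Independent Gamma priors satisfy (P2) with $a=1$. A density with polynomial tails satisfies it for all $a>0$, so any $\gamma<2/(D_*+2)$ is allowed. The independent Weibull priors proposed by \citet{lrd} have shape larger than $(p+2)dp$ and satisfy the conditions of Theorem \ref{th-strong}. We make no claim about these posteriors for larger $m$, nor that they attain the $L_1$ rate of Theorem \ref{th-minimax}(a).
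\end{remark}

\section{Inference for the latent model}
\label{sec:inf}

Given the frames, the mixture can be updated as in \citet{lrd}. Given $\theta$, $Y_i$ and its cluster parameters $(G,\bkappa)$, the frame $X_i$ has density proportional to
\[
\etr\Big(\diag(\bkappa)G^TX+\diag\Big\{\frac{\tau_j}{2\sigma^2(\tau_j+\sigma^2)}\Big\}X^TY_iY_i^TX\Big).
\]
This is a Bingham--von Mises--Fisher density, to which the methods of \citet{hoffb} apply.

\subsection{Two examples}

Take $V_{2,3}$ with distinct spikes, so $D=3$ and $r=2$. One observation per subject is not enough, although it has the same dimension as the frame. With $x_1,x_2$ the columns of $X$ and $z=(1,0,i)^T$, the perturbation constructed in the appendix is a multiple of
\[
(z^Tx_1)(z^Tx_2)\,z^T(x_1\times x_2).
\]
Two observations suffice, while three are needed if spikes and noise level are subject-specific. For $\beta=2$, the rate for observed frames is reached when $m\gtrsim n^{2/7}$.

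Take next $V_{2,4}$ with equal spikes, so $\cO$ is the space of planes in $\mathbb R^4=\mathbb C^2$ and $r=2$. Compare the uniform distribution on all planes with the uniform distribution on complex lines. Both are invariant under $U(2)$, which is transitive on the unit sphere. For $m=1$ they therefore give the same spherically symmetric data distribution, although their supports have dimensions four and two.

\section{Appendix}

Constants $c,C>0$ may change from line to line. They never depend on $n$, $m$, $L$ or the latent distributions. We take $b$ large enough that $\Sigma_\theta(X)\in\cS$ for all $\theta\in\Theta$ and $X\in[-1,1]^{d\times p}$. Where no prior is involved, $\Theta$ is any compact set containing the parameters in question. We often use
\[
\psi_m(tL)\leq t\psi_m(L)\quad(t\leq1),\qquad
t\psi_m(L)\leq\psi_m(tL)\leq t^2\psi_m(L)\quad(t\geq1),
\]
and the following classical facts.

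\begin{itemize}
\item[(A)] \emph{Approximation} \citep{devore}. Convolving a periodic Lipschitz function $\phi$ with a product of Jackson kernels gives a trigonometric polynomial $\phi_L$ of degree at most $CL$, with $\|\phi_L\|_\infty\leq\|\phi\|_\infty$ and $\|\phi-\phi_L\|_\infty\leq C\Lip(\phi)/L$. On a cube, a function of bounded $C^\beta$ norm is uniformly within $CL^{-\beta}$ of a polynomial of degree at most $L$. The de la Vall\'ee Poussin mean of order $J$ has degree less than $2J$ and operator norm at most $3$, and approximates a $2\pi$-periodic $u$ within $2\pi J^{-k}\|u^{(k)}\|_\infty$ for every $k\geq0$.
\item[(B)] \emph{Testing and estimation} \citep{birge,ggv}. Suppose a family of densities is covered by $e^{n\epsilon^2}$ Hellinger balls of radius $\epsilon$, with $n\epsilon^2\geq1$. Then some estimator taking finitely many values in the family has Hellinger risk at most $C\epsilon$. For large $M$, any member can be tested against all members at distance more than $M\epsilon$, with both error probabilities at most $e^{-cM^2n\epsilon^2}$.
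\end{itemize}

\subsection{The inversion inequality}

\begin{proof}[Proof of Theorem \ref{th-inv}]
If a real statistic $T$ satisfies $E_\Sigma T=u(\Sigma)$ on $\cK_m(s)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq-cs}
\Big|\int u\,\dif(\mu-\mu')\Big|\leq C\sup_{\Sigma\in\cK_m(s)}(E_\Sigma T^2)^{1/2}\,d_H(q_\mu,q_{\mu'}).
\end{equation}
Extend $\phi$ to all symmetric matrices, keeping its supremum norm and Lipschitz constant. It suffices to approximate $\phi$ within $C\Lip(\phi)/L$ by a function that has an unbiased estimator of $L_2$ norm at most $Ce^{C\psi_m(L)}\|\phi\|_\infty$. Put $m_0=d(d+1)/2$.

\emph{The case $m\geq m_0$.} Let $a_1,\ldots,a_{m_0}$ be the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. The numbers $v_j=a_j^T\Sigma a_j$ are linear coordinates on the symmetric matrices, and lie in $[1/b,b]$ on $\cS$. Regard $\phi$ as a function of $v\in[0,b]^{m_0}$, extend it evenly and $2b$-periodically in each coordinate, and form $\phi_L$ as in (A).

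Take $m_0$ disjoint blocks of $2k=\lfloor m/m_0\rfloor$ columns of $Y$. Let $\Gamma_j$ be half the sum of $(a_j^Ty)^2$ over the columns $y$ of block $j$. These are independent Gamma variables with $E\Gamma_j^l=(k)_lv_j^l$, where $(k)_l$ is the rising factorial. With $\Phi(z)=\sum_{l\geq0}z^l/\{l!(k)_l\}$, we have for complex $x,x'$
\begin{equation}
\label{eq-weber}
E\Phi(x\Gamma_j)=e^{xv_j},\qquad
E\{\Phi(x\Gamma_j)\Phi(x'\Gamma_j)\}=e^{(x+x')v_j}\Phi(xx'v_j^2).
\end{equation}
The second formula is a form of the classical variance series for unbiased estimators in the Gamma family \citep{morris}. It follows by comparing coefficients with the Chu--Vandermonde identity
\[
\frac{(k)_{i+j}}{i!j!(k)_i(k)_j}=\sum_{l\leq\min(i,j)}\frac1{(i-l)!(j-l)!\,l!\,(k)_l}.
\]
Its validity at $|x|,|x'|$ justifies termwise integration.

Let $u(v)=\sum_\omega c_\omega e^{i\omega^Tv}$ be any real trigonometric polynomial with $|\omega_j|\leq CL$. The statistic $T=\sum_\omega c_\omega\prod_j\Phi(i\omega_j\Gamma_j)$ is real and unbiased for $u$. By \eqref{eq-weber} and Bernstein's inequality,
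\[
E_\Sigma T^2=\sum_{l_1,\ldots,l_{m_0}\geq0}(\partial^lu(v))^2\prod_j\frac{v_j^{2l_j}}{l_j!(k)_{l_j}}
\leq\|u\|_\infty^2\,\Phi(CL^2)^{m_0}.
\]
The bounds $(k)_l\geq k^l$ and $(k)_l\geq(1/2)_l$ give $\Phi(x^2)\leq\min(e^{x^2/k},\cosh2x)$ for real $x$. Since $k\geq m/(4m_0)$, we obtain
\begin{equation}
\label{eq-trig}
\Big|\int u\,\dif(\mu-\mu')\Big|\leq Ce^{C\psi_m(L)}\|u\|_\infty\,d_H(q_\mu,q_{\mu'}).
\end{equation}
Taking $u=\phi_L$ finishes this case.

\emph{The case $m<m_0$.} Now $\psi_m(L)\geq L/m_0$. Put $B=\Sigma-sI$ and apply (A) after substituting $B_{ij}=b\cos t_{ij}$, $i\leq j$. This approximates $\phi$ within $C\Lip(\phi)/L$ by a polynomial in $B$ of degree at most $CL$. Its Chebyshev coefficients are at most $C\|\phi\|_\infty$, so the absolute values of its monomial coefficients sum to at most $C^L\|\phi\|_\infty$. It remains to find, for a monomial $u(B)$ of degree $l\geq1$, an unbiased estimator of $L_2$ norm at most $C^l$.

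Let $\mathcal H$ be the space of real homogeneous polynomials $w$ of degree $2l$ on $M(d,m)$ such that $w(WQ)=w(W)$ for $Q\in O(m)$. Give it the Euclidean norm of the symmetric coefficient tensor, so that $|w(W)|\leq\|w\|\,\|W\|^{2l}$, also for complex $W$. The polynomial $w_0(W)=u(WW^T)$ lies in $\mathcal H$, and $\|w_0\|\leq m^l$.

Let $Z$ be a standard Gaussian $m\times m$ matrix, $Z_+=(ZZ^T)^{1/2}$, and
\[
\mathcal Tw(W)=Ew(WZ)=Ew(WZ_+).
\]
This operator maps $\mathcal H$ to itself. The substitution $W\mapsto WZ_+$ acts on coefficient tensors as $(I_d\otimes Z_+)^{\otimes2l}$, a symmetric matrix with least eigenvalue $s_{\min}(Z)^{2l}$. With probability at least $e^{-Cl}$ we have $\|Z-2\sqrt l\,I\|\leq1$, and then the least singular value $s_{\min}(Z)$ is at least $\sqrt l$. Hence
\[
\langle\mathcal Tw,w\rangle\geq(cl)^l\|w\|^2,\qquad w\in\mathcal H.
\]
So $w_1=\mathcal T^{-1}w_0$ exists and $\|w_1\|\leq(C/l)^l$.

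Let $\Xi$ be an independent standard Gaussian $d\times m$ matrix, and put
\[
T(Y)=E\{w_1(Y+i\sqrt s\,\Xi)\mid Y\},
\]
which is real by the symmetry of $\Xi$. Since $\rank B\leq m$, we can write $B=WW^T$ with $W$ a complex $d\times m$ matrix. The matrices $Y+i\sqrt s\,\Xi$ and $WZ$ are complex linear functions of centred real Gaussian variables. For both, the product of entries $(j,k)$ and $(j',k')$ has mean $B_{jj'}\delta_{kk'}$. By Wick's formula they give every polynomial the same mean, so
\[
E_\Sigma T=Ew_1(WZ)=w_0(W)=u(B).
\]
Finally, $E_\Sigma T^2\leq\|w_1\|^2E\|Y+i\sqrt s\,\Xi\|^{4l}\leq(C/l)^{2l}(Cl)^{2l}$. This proves \eqref{eq-inv}. For \eqref{eq-invW}, normalize $\phi$ to vanish at one point.
\end{proof}

\subsection{Identifiability}

\begin{lemma}
\label{lem-spec}
For $\theta\in\Theta$ and all $F,F_0$, we have $\|\theta-\theta_0\|\leq Cd_H(q_{F,\theta},q_{F_0,\theta_0})^{1/d}$.
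\end{lemma}

\begin{proof}
The squared length of the first column of $Y$ has a law that depends only on $\theta$, with $j$th cumulant $2^{j-1}(j-1)!\Tr(\Sigma^j)$. By the Cauchy--Schwarz inequality, its first $d$ moments under the two models differ by at most $Cd_H$. By Newton's identities, so do the coefficients of the characteristic polynomials of $\Sigma$. Their ordered roots then differ by at most $Cd_H^{1/d}$ \citep[Chapter VIII]{bhatia}. Since $p<d$, $\theta$ is a linear function of these roots.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-id}]
If $m\geq r$, use Lemma \ref{lem-spec} and then let $L\to\infty$ in \eqref{eq-invW}.

Suppose $m<r$. For $\Sigma\in\cO$, let $U_j\in V_{d_j,d}$ span its $j$th eigenspace, and put $U=[U_2:\cdots:U_h]\in V_{r,d}$. Since $r+d_2\leq d$, we may define
\[
z_l=e_l+ie_{r+l}\quad(l\leq d_2),\qquad z_l=e_l\quad(d_2<l\leq r).
\]
Note that $z_l^Tz_{l'}=0$ whenever $l\leq d_2$. With $Z_k=[z_1:\cdots:z_k]$, set
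\begin{equation}
\label{eq-ghost}
w(\Sigma)=\det(Z_r^TU)\prod_{j=2}^h\det(Z_{d_j}^TU_j).
\end{equation}
A change of basis in an eigenspace multiplies this by the square of $\pm1$, so $w$ is a well-defined analytic function on $\cO$. None of the factors vanishes identically on the connected manifold $V_{r,d}$, as one sees by taking $U$ or $U_j$ to be the first columns of the identity. Hence $w\not\equiv0$.

Write $w(\Sigma)=T(t)$, where $t\in(\mathbb R^d)^{\otimes2r}$ is the tensor product of the columns of $U$ listed twice, and $T$ is the multilinear form in \eqref{eq-ghost}. The form $T$ is alternating in its first $r$ slots. It is also traceless. Indeed, contracting two slots of one determinant gives zero by antisymmetry, and contracting slots of different determinants produces factors $z_l^Tz_{l'}$ with $l\leq d_2$. For $Q\in O(d)$, the form $T\circ Q^{\otimes2r}$ has the same two properties.

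Let $\mathcal W$ be a subspace of dimension less than $r$, and average $t$ over the group $O(\mathcal W^\perp)$. By the first fundamental theorem for the orthogonal group \citep{weyl}, the average is a linear combination of permuted products of vectors in $\mathcal W$ and copies of the metric tensor of $\mathcal W^\perp$. That tensor is the metric tensor of $\mathbb R^d$ minus an element of $\mathcal W\otimes\mathcal W$. Now $T\circ Q^{\otimes2r}$ kills terms containing the metric tensor of $\mathbb R^d$, because it is traceless. It kills terms in $\mathcal W^{\otimes2r}$, because it is alternating in $r>\dim\mathcal W$ slots. Therefore
\begin{equation}
\label{eq-average}
\int_{O(\mathcal W^\perp)}w(QQ'\Sigma Q'^TQ^T)\,\dif Q'=0\qquad\text{for all }Q,\Sigma.
\end{equation}
Draw $\Sigma$ from $\lambda$ and then $Y$ given $\Sigma$. By equivariance, for bounded $\varphi$,
\[
E\{w(\Sigma)\varphi(Y)\}=E\int_{O(d)}w(Q\Sigma Q^T)\varphi(QY)\,\dif Q.
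\]
In the inner integral replace $Q$ by $QQ'$, with $Q'\in O(\mathcal W^\perp)$ and $\mathcal W$ the column span of $Y$. As $Q'Y=Y$, averaging over $Q'$ gives zero by \eqref{eq-average}. Thus $q_w=0$, and $\varphi=1$ gives $\int w\,\dif\lambda=0$. A nonzero real or imaginary part of $w$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-vary}]
Let $\nu$ be a compactly supported signed measure on the positive definite matrices, and $m\leq d$. The Fourier transform of $q_\nu$ at $T$ is $\int\etr(-T^T\Sigma T/2)\,\nu(\dif\Sigma)$. By uniqueness of Laplace transforms,
\begin{equation}
\label{eq-compress}
q_\nu=0\iff\text{$\nu$ has image zero under $\Sigma\mapsto U^T\Sigma U$ for all }U\in V_{m,d}.
\end{equation}

(a) One column determines the law of $x^T\Sigma x$ for each unit vector $x$. Since $p<d$, the common noise level is the smallest point in the union of the supports of these laws. For $m\geq p$, apply Theorem \ref{th-inv} with $s=\sigma^2$. For $m<p$, apply Theorem \ref{th-id} with distinct spikes.

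(b) Let $m=p+1$, and let $\nu$ be the difference of two laws of $\Sigma=B+\sigma^2I$, with $q_\nu=0$. For $U\in V_{p+1,d}$, the least eigenvalue of $U^T\Sigma U$ is $\sigma^2$. So by \eqref{eq-compress}, $\nu$ has image zero under $\Sigma\mapsto(\sigma^2,U^TBU)$. For bounded $\varphi$, let $\nu_\varphi$ be the image of $\varphi(\sigma^2)\nu$ under $\Sigma\mapsto B+I$. It has total mass zero, lives on $\cK_m(1)$, and satisfies $q_{\nu_\varphi}=0$ by \eqref{eq-compress}. Theorem \ref{th-inv}, applied to its normalized positive and negative parts, forces $\nu_\varphi=0$. As $\varphi$ is arbitrary, $\nu=0$.

It remains to show that $m=p$ fails. We use a fractional integral in the sense of \citet{gindikin}. For functions of a symmetric $p\times p$ matrix $S$, put
\[
\mathcal I\rho(S)=\int_{M(d-p,p)}\rho(S+W_2^TW_2)\,\dif W_2.
\]
For complex symmetric $A$ with real part $I_p$, this multiplies $\etr(-AS)$ by $\det(A/\pi)^{-(d-p)/2}$. Let $\mathcal D$ be the constant coefficient differential operator that multiplies it by $\det(A/\pi)^{d-p}$. Fourier--Laplace inversion gives $\mathcal I^2\mathcal D\rho=\rho$ for smooth compactly supported $\rho$.

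Let $\rho_0$ be a smooth probability density, compactly supported in the open positive definite cone and invariant under conjugation by $O(p)$. Lebesgue measure on $M(p,p)$ has image $c_0\det(S)^{-1/2}\dif S$ under $W_1\mapsto W_1W_1^T$. Put $\rho=c_0^{-1}\det(\cdot)^{1/2}\rho_0$. The signed measure
\[
(\mathcal{ID}\rho)(W^TW)\,\dif W
\]
on $M(d,p)$ has compact support and is invariant under $O(d)$. Its top $p\times p$ block $W_1$ has marginal density $\rho(W_1^TW_1)=\rho(W_1W_1^T)$. So for every $U\in V_{p,d}$, its image under $W\mapsto U^TWW^TU$ has density $\rho_0$.

Let $\nu_2$ be its image under $W\mapsto WW^T+2I$. Repeat the construction with $\rho_0(\cdot-I_p)$, and let $\nu_1$ be the image under $W\mapsto WW^T+I$. Then $q_{\nu_2-\nu_1}=0$ by \eqref{eq-compress}. Both measures have total mass one and they have different noise levels, so $\nu_2\neq\nu_1$. The normalized positive and negative parts of $\nu_2-\nu_1$ are distinct admissible laws with the same data distribution.
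\end{proof}

\subsection{Minimax rates}

The function $q_\Sigma(Y)$ extends holomorphically to complex symmetric $\Sigma$ with positive definite real part, and still integrates to one.

\begin{lemma}
\label{lem-gauss}
If $\Sigma\in\cS$ and $\Sigma'$ is complex symmetric with $\|\Sigma'-\Sigma\|\leq\delta\leq c$, then
\[
\|q_{\Sigma'}\|_1^2\leq\int|q_{\Sigma'}|^2/q_\Sigma\leq e^{Cm\delta^2}.
\]
If probability measures $\mu,\mu'$ on $\cS$ can be coupled within distance $\delta\leq c$, then $\int q_{\mu'}^2/q_\mu\leq e^{Cm\delta^2}$ and $d_H(q_\mu,q_{\mu'})\leq C\sqrt m\,\delta$.
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. For $m=1$, the integral equals $1+E_\Sigma|q_{\Sigma'}/q_\Sigma-1|^2$, and
\[
|q_{\Sigma'}(y)/q_\Sigma(y)-1|\leq C\delta(1+\|y\|^2)e^{C\delta\|y\|^2}.
\]
So it is at most $1+C\delta^2$. For general $m$, take the $m$th power. The bound for mixtures follows from the joint convexity of $(x,y)\mapsto x^2/y$, and the last claim from $d_H^2\leq\min(1,\int q_{\mu'}^2/q_\mu-1)$.
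\end{proof}

\begin{lemma}
\label{lem-poly}
For $\theta\in\Theta$ and $L\geq1$, there is a polynomial $X\mapsto\tilde q_X$ of degree at most $L$, with coefficients in $L_1(\dif Y)$, such that
\begin{equation}
\label{eq-poly}
\sup_{X\in V_{p,d}}\|q_{\Sigma_\theta(X)}-\tilde q_X\|_1\leq Ce^{-c\psi_m(L)}.
\end{equation}
For $0<\epsilon\leq1$, the logarithm of the Hellinger $\epsilon$-covering number of $\{q_{F,\theta_0}\}_F$ is at most $Cm^{D/2}\log^{D+1}(e/\epsilon)$. The same holds for $\{q_{F,\theta}\}_{F,\theta}$ with $D_*$ in place of $D$.
\end{lemma}

\begin{proof}
Substitute $X_{ij}=\cos t_{ij}$. By Lemma \ref{lem-gauss}, for $|\varphi|\leq1$ and $\rho\leq c$, the holomorphic function $t\mapsto\int\varphi\,q_{\Sigma_\theta(X)}$ is bounded by $e^{Cm\rho^2}$ when all $|\mathrm{Im}\,t_{ij}|\leq\rho$. At real $t$, its $k$th derivative in one coordinate is therefore at most $k!\rho^{-k}e^{Cm\rho^2}$.

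Apply the de la Vall\'ee Poussin mean of order $J$ to $q_{\Sigma_\theta(X)}$ in each coordinate $t_{ij}$. The result is a polynomial in $X$ of degree at most $2dpJ$. By (A) with $k=\lfloor J\rho/e\rfloor$, telescoping over the coordinates and taking the supremum over $\varphi$, its $L_1$ error is at most $C\exp(Cm\rho^2-J\rho/e)$. Choose $\rho=c\min(1,J/m)$ with $c$ small, and $J=\lfloor L/(2dp)\rfloor$. This proves \eqref{eq-poly}, which is trivial for bounded $L$.

Now take $L=C\sqrt m\log(e/\epsilon)$. For fixed $\theta$, every $q_{F,\theta}$ is within $\epsilon^2/8$ in $L_1$ of the ball of radius two in a space of dimension at most $\dim\cP_L$. For $\theta_0$ we may average $\tilde q_X$ over $H$, which reduces the dimension to $\dim\cP_L^H$. The covering bounds for fixed $\theta$ follow from \eqref{eq-dim}, the volume bound for balls, and $d_H^2\leq\|\cdot\|_1$. For the whole family, cover $\Theta$ at scale $c\epsilon/\sqrt m$ and use Lemma \ref{lem-gauss}.
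\end{proof}

\begin{proof}[Proof of Theorem \ref{th-minimax}]
Write $\Lambda=\Lambda_\beta(n,m)$, with $\beta=0$ in part (b). From \eqref{eq-rate},
\begin{equation}
\label{eq-facts}
\psi_m(\Lambda)\leq\psi_{\bar m}(\Lambda)=\ell,\qquad
\sqrt{\bar m}\leq\Lambda\leq\sqrt{\bar m}\,\ell\leq CNe^{-\ell/3}.
\end{equation}
Both losses are bounded, so in the upper bounds we may assume that $\Lambda$ exceeds any fixed constant.

\emph{Upper bound in (a).} Let $f,f'\in\mathcal F_\beta(R)$ and $u=f-f'$. By (A), $u$ is uniformly within $CL^{-\beta}$ of an element of $\cP_L^H$. With $\delta=c/L$ and $c$ small, \eqref{eq-bern} then gives
\[
\|u-\cA_\delta u\|_1\leq CL^{-\beta}+\|u\|_1/4.
\]
Also $\|\cA_\delta u\|_1=\int\phi u\,\dif\lambda$ for $\phi=\cA_\delta\,\mathrm{sign}(\cA_\delta u)$. Here $|\phi|\leq1$, and $\Lip(\phi)\leq CL$ by \eqref{eq-smooth}. Apply \eqref{eq-inv} with a large constant multiple of $L$, so that its first term is at most $\|u\|_1/4$. Adding the two bounds and rearranging,
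\begin{equation}
\label{eq-invL1}
\|f-f'\|_1\leq CL^{-\beta}+Ce^{C\psi_m(L)}d_H(q_f,q_{f'}).
\end{equation}
As in \citet{yang}, replace each observation, with probability $1/2$, by a draw from $q_\lambda$. This turns $f$ into $(f+1)/2$, so it suffices to treat densities $f\geq1/2$. The randomization can be removed at the end by averaging the estimator. For such densities $d_H(q_f,q_{f'})\leq d_H(f,f')\leq C\|f-f'\|_\infty$, and the supremum norm entropy of the class is at most $C\epsilon^{-D/\beta}$ \citep{kt}. By (B), some $\hat f$ in the class has $Ed_H(q_{\hat f},q_f)\leq CN^{-\beta}$. By \eqref{eq-facts}, $N^{-\beta}\leq C\Lambda^{-\beta}e^{-\beta\ell/3}$. Taking $L=c_1\Lambda$ in \eqref{eq-invL1}, with $c_1$ small, proves the bound.

\emph{Upper bound in (b).} Suppose first that $m\geq m_0=d(d+1)/2$. Choose $J$ with $c_1\Lambda/2<2^J\leq c_1\Lambda$, where $c_1$ is small enough that $2^J\leq N$. For $0\leq j\leq J$, let $h_j(\mu,\mu')$ be the Hellinger distance between the two laws of the first $m^{(j)}=\min(m,4^jm_0)$ columns.

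Let $\phi$ be $1$-Lipschitz and vanish at one point, and form its approximations $\phi_L$ as in the first case of the proof of Theorem \ref{th-inv}. Write
\[
\phi_{2^J}=\phi_1+\sum_{j=1}^J(\phi_{2^j}-\phi_{2^{j-1}}).
\]
The $j$th term has frequencies at most $C2^j$ and supremum norm at most $C2^{-j}$. Apply \eqref{eq-trig} to it with $m^{(j)}$ columns. Since $\psi_{m^{(j)}}(2^j)\leq1+c_1\ell$, we get
\begin{equation}
\label{eq-multi}
W_1(\mu,\mu')\leq C2^{-J}+Ce^{Cc_1\ell}\sum_{j=0}^J2^{-j}h_j(\mu,\mu').
\end{equation}
By Lemma \ref{lem-poly}, the entropy for $h_j$ is at most $Cn(2^j/N)^D\log^{D+1}(e/\epsilon)$. As $D>5/2$, (B) gives estimators $\hat\mu_j$ with $Eh_j(\hat\mu_j,\mu)\leq C(2^j/N)^{5/4}$. Let $\hat\mu$ minimize $\sum_j2^{-j}h_j(\cdot,\hat\mu_j)$ over the weakly compact set of probability measures on $\cO$. By the triangle inequality and \eqref{eq-facts},
\[
E\sum_{j=0}^J2^{-j}h_j(\hat\mu,\mu)\leq C2^{J/4}N^{-5/4}\leq C/N\leq Ce^{-\ell/3}/\Lambda .
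\]
For small $c_1$, \eqref{eq-multi} proves the bound. If $m<m_0$, Lemma \ref{lem-poly} and (B) give Hellinger risk at most $C/N$ directly, and we use \eqref{eq-invW} with $L=c_1\Lambda$.

\emph{Lower bounds.} Let $Q_t$ rotate the first coordinate plane through the angle $t$ if $d\geq3$, and $t/2$ if $d=2$. Then $t\cdot\Sigma=Q_t\Sigma Q_t^T$ is an action of $\mathbb T=\mathbb R/2\pi\mathbb Z$ on $\cO$. We claim that if $u$ is a finite sum of bounded functions $u_l$, $|l|\geq M$, with $u_l(t\cdot\Sigma)=e^{ilt}u_l(\Sigma)$, then
\begin{equation}
\label{eq-damp}
\int|q_u|^2/q_\lambda\leq e^{-c\psi_m(M)}\|u\|_2^2.
\end{equation}
The $u_l$ are orthogonal in $L_2(\lambda)$. Since $q_{u_l}(Q_tY)=e^{ilt}q_{u_l}(Y)$ and $q_\lambda$ is rotation invariant, the $q_{u_l}$ are orthogonal in $L_2(\dif Y/q_\lambda)$. So it is enough to treat a single $u_l$. Invariance of $\lambda$ gives
\[
q_{u_l}=e^{ilt}\int u_l(\Sigma)\,q_{t\cdot\Sigma}\,\lambda(\dif\Sigma)
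\]
for real $t$, and hence for small complex $t$. Take $t=i\rho\,\mathrm{sign}(l)$. By the Cauchy--Schwarz inequality,
\[
|q_{u_l}|^2\leq e^{-2M\rho}\,q_\lambda\int|u_l(\Sigma)|^2\frac{|q_{t\cdot\Sigma}|^2}{q_\Sigma}\,\lambda(\dif\Sigma).
\]
Lemma \ref{lem-gauss} now bounds $\int|q_{u_l}|^2/q_\lambda$ by $e^{-2M\rho+Cm\rho^2}\|u_l\|_2^2$. The choice $\rho=c\min(1,M/m)$ proves \eqref{eq-damp}.

The action has a free orbit: any orbit if $d=2$, and that of any $\Sigma$ with $\Sigma_{13}\neq0$ if $d\geq3$. A neighborhood of this orbit has coordinates $(t,z)\in\mathbb T\times(-2,2)^{D-1}$ in which the action translates $t$. Let $\chi_0$ be a real Schwartz function with $\chi_0(0)=1$ and Fourier transform supported in $[-1,1]$, and put
\[
\chi(x)=\chi_0(x)\cos(3x)\,\frac{\sin x}{x}.
\]
Then $\chi(2\pi j)=\delta_{j0}$, and the Fourier transform of $\chi$ is supported in $1\leq|\xi|\leq5$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)^{D-1}$, with $\varphi(0)=1$. For an integer $M\geq8$ and a binary array $\omega$ indexed by $(\mathbb Z/M\mathbb Z)\times\{1,\ldots,M\}^{D-1}$, define
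\[
u_\omega(t,z)=\sum_{j\in\mathbb Z}\sum_k\omega_{j,k}\,\chi(Mt-2\pi j)\,\varphi(Mz-k),
\]
extended by zero to $\cO$. (For $D=1$, omit $z$, $k$ and $\varphi$.) This function has only modes $M\leq|l|\leq5M$, so its mean is zero. Its derivatives of each fixed order $j\geq0$ are $O(M^j)$, uniformly in $\omega$, and its value at $(2\pi j/M,k/M)$ is $\omega_{j,k}$.

For small fixed $\epsilon$, the functions $f_\omega=1+\epsilon M^{-\beta}u_\omega$ are thus densities. For $\beta>0$ they lie in $\mathcal F_\beta(R)$, by extension through a tubular neighborhood of $\cO$. The Varshamov--Gilbert lemma gives at least $2^{M^D/8}$ arrays which, together with the zero array, differ pairwise in at least $M^D/8$ places. For such a pair, $v=u_\omega-u_{\omega'}$ has absolute value at least $1/2$ on $M^D/8$ disjoint balls of radius $c/M$. Hence $\|v\|_1\geq c$ and $\|v\|_2^2\geq c$. Using $v/(CM)$ as a $1$-Lipschitz test function, we find
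\[
\|f_\omega-f_{\omega'}\|_1\geq c\epsilon M^{-\beta},\qquad
W_1(f_\omega\lambda,f_{\omega'}\lambda)\geq c\epsilon M^{-\beta-1}.
\]
By \eqref{eq-damp}, the Kullback--Leibler divergence of the sample under $f_\omega$ from the sample under the uniform density is at most
\[
C\epsilon^2nM^{-2\beta}e^{-c\psi_m(M)}=C\epsilon^2M^D\,(N/M)^{2\beta+D}e^{-c\psi_m(M)}.
\]
Take $M=\lceil C_1\Lambda\rceil$ with $C_1$ large. If $m\geq N^2$, then $M\geq N$. Otherwise $N/M\leq e^{\ell/2}$ and $\psi_m(M)\geq C_1\ell$. In both cases the divergence is at most $C\epsilon^2M^D$. For small $\epsilon$, this is less than $1/16$ of the logarithm of the number of alternatives. Fano's method \citep[Theorem 2.5]{tsybakov} then bounds each minimax risk below by a constant times the separation.
\end{proof}

\subsection{Posterior contraction and consistency}

Throughout this subsection $n$ is large and $m\leq n$. Note that $\log n\leq\psi_m(L_n)\leq4\log n$. Fix $L=C_1L_n$, with $C_1\geq1$ so large that the right side of \eqref{eq-poly} is at most $n^{-7}$. Then
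\begin{equation}
\label{eq-match}
\int u\,\dif F=\int u\,\dif F'\ \text{ for all }u\in\cP_L
\quad\Longrightarrow\quad\|q_{F,\theta_0}-q_{F',\theta_0}\|_1\leq2n^{-7}.
\end{equation}
Write $g_k(X,G)$ for the kernel with $\bkappa=k\mathbf 1=(k,\ldots,k)$. It is symmetric in $X,G$ and proportional to $\exp(-k\|X-G\|^2/2)$. Put $Ku(G)=\int u(X)g_k(X,G)\lambda(\dif X)$. The next lemma uses moment matching as in \citet{gv}.

\begin{lemma}
\label{lem-denom}
Let $\max(1,\kappa_0)\leq k\leq n^3$, and let $F^*$ have density $\int g_k(\cdot,G)P^*(\dif G)$ for a probability measure $P^*$. Suppose a density $q^*$ and $\epsilon\in[0,1]$ satisfy
\[
\|q^*-q_{F^*,\theta_0}\|_1\leq2n^{-7},\qquad\int q_0^2/q^*\leq e^{\epsilon^2}.
\]
Then, with probability at least $1-Cn^{-2}$,
\[
\int\prod_{i=1}^n\frac{q_{F,\theta}}{q_0}(Y_i)\,\dif\Pi\geq\exp\big(-n\epsilon^2-CL^{D_*}\log n-CJ_0k^a\big),
\]
where $J_0=L^{D_*}$ in model \eqref{eq-ls} and $J_0=1$ in model \eqref{eq-loc}.
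\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, there is a probability measure $\sum_{j\leq J}w_j\delta_{G_j}$, with $J\leq CL^{D_*}$, that gives every $Ku$, $u\in\cP_L$, the same integral as $P^*$. By \eqref{eq-match}, using it in place of $P^*$ changes the data density by at most $2n^{-7}$.

In the stick-breaking representation of $P$, require the first $J$ stick fractions to be within $n^{-A}$ of those of $(w_j)$, and the first $J$ locations to be within $n^{-A}$ of the $G_j$. Require their concentration parameters, or the common one, to lie in $[k,k+n^{-A}]^p$, and require $\|\theta-\theta_0\|\leq n^{-A}$. Call this event $\mathcal B$. A subinterval of $[0,1]$ of length $t$ has Beta$(1,\alpha)$ probability at least $ct^{\max(1,\alpha)}$. So (P1)--(P3) give
\[
\Pi(\mathcal B)\geq\exp(-CL^{D_*}\log n-CJ_0k^a).
\]
Since the partial derivatives of $\log Z$ are bounded by one,
\[
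|\log g(X,G,\bkappa)-\log g_k(X,G')|\leq C\|\bkappa-k\mathbf 1\|+Ck\|G-G'\|.
\]
With Lemma \ref{lem-gauss} for the change in $\theta$, this shows that $\|q_{F,\theta}-q^*\|_1\leq Cn^{-7}$ on $\mathcal B$, if the constant $A$ is large.

For parameters in $\mathcal B$, the set $\{q_{F,\theta}<(1-1/n)q^*\}$ has $q^*$-probability at most $Cn^{-6}$. By the Cauchy--Schwarz inequality, its $q_0$-probability is at most $Cn^{-3}$. By Fubini's theorem and Markov's inequality, with probability at least $1-Cn^{-2}$, this set contains no observation for parameters carrying half the prior mass of $\mathcal B$. For those parameters $\prod_i(q_{F,\theta}/q^*)(Y_i)\geq1/4$. Finally, Markov's inequality gives $\prod_i(q_0/q^*)(Y_i)\leq n^2e^{n\epsilon^2}$ with probability at least $1-n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-post}]
For a small fixed $\eta>0$, put
\[
\epsilon=m^{-1/2}n^{-\eta},\qquad\delta=c\epsilon/\sqrt m,\qquad k=\delta^{-2}\log^2n,\qquad P^*=F_0.
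\]
Draw $G$ from $F_0$ and $X$ from $g_k(\cdot,G)$, so that $X$ has law $F^*$. The probability that $\|X-G\|>\delta$ is at most $Ck^{D_*/2}e^{-k\delta^2/2}\leq n^{-7}$. Replace $X$ by $G$ on this event, and let $q^*$ be the resulting data density. Then $\|q^*-q_{F^*,\theta_0}\|_1\leq2n^{-7}$, and $\int q_0^2/q^*\leq e^{\epsilon^2}$ by Lemma \ref{lem-gauss}.

By the condition on $\gamma$, for $\eta$ small,
\[
L^{D_*}(\log n+k^a)\leq m^{D_*/2+2a}n^{2a\eta}(\log n)^C\leq n^{1-2\eta}/m=n\epsilon^2.
\]
So the lower bound in Lemma \ref{lem-denom} is at least $e^{-Cn\epsilon^2}$. By Lemma \ref{lem-poly}, the entropy of the whole model at scale $\epsilon$ is at most $n\epsilon^2$. Using the test in (B) and Fubini's theorem on the numerator of the posterior, for a large constant $M_1$,
\[
E\,\Pi_n\big(d_H(q_{F,\theta},q_0)>M_1\epsilon\big)\leq Cn^{-2}+2e^{(C-cM_1^2)n\epsilon^2}\leq Cn^{-2}.
\]

Suppose now that $d_H(q_{F,\theta},q_0)\leq M_1\epsilon$. If $m\geq d$, let $\mu$ be the image of $F$ under $\Sigma_\theta$. Both $\mu$ and $\bar F_0$ live on $\cK_m(s)=\cS$. Apply \eqref{eq-invW} at $c_1L_n$, with $c_1$ so small that the exponential factor is at most $n^{\eta/2}$. This gives
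\[
W_1(\mu,\bar F_0)\leq C/L_n+Cm^{-1/2}n^{-\eta/2}\leq C/L_n.
\]
Ordered eigenvalues are Lipschitz functions of $\Sigma$, so $\|\theta-\theta_0\|\leq CW_1(\mu,\bar F_0)$. As $W_1(\mu,\bar F)\leq C\|\theta-\theta_0\|$, the result follows.

If $r\leq m<d$, Lemma \ref{lem-spec} gives $\|\theta-\theta_0\|\leq Cn^{-\eta/d}$. By Lemma \ref{lem-gauss}, also $d_H(q_{\bar F},q_{\bar F_0})\leq Cn^{-\eta/d}$. Apply \eqref{eq-invW} to $\bar F$ and $\bar F_0$ at $c_1L_n$, with $c_1$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-strong}]
Fix $\zeta\in(0,1)$ and put $k=\zeta L^2$. Constants depend on $\zeta$ only where indicated. We show that the posterior keeps $\bkappa$ of order at most $k$, so that $f$ is smooth at the scale resolved by Theorem \ref{th-post}.

We first claim that, for large $n$,
\begin{equation}
\label{eq-reverse}
\|u\|_s\leq C_\zeta\|Ku\|_s,\qquad u\in\cP_L,\quad s=1,\infty.
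\end{equation}
Suppose this fails for $s=\infty$. Since $K$ commutes with rotations, there are a point $X_0$ and, along a subsequence, $u_n\in\cP_L$ with $\|u_n\|_\infty=u_n(X_0)=1$ and $\|Ku_n\|_\infty\to0$. Let $\chi$ be a local parametrization of $V_{p,d}$ with $\chi(0)=X_0$ and isometric differential at zero. By \eqref{eq-bern}, the functions $u_n(\chi(x/\sqrt k))$ are uniformly Lipschitz. A subsequence converges locally uniformly to a bounded continuous $v$ on $\mathbb R^{D_*}$ with $v(0)=1$. In these rescaled coordinates, $g_k(\cdot,\chi(x/\sqrt k))$ converges weakly to $N(x,I)$ by Laplace's method. So the convolution of $v$ with the standard normal density vanishes. That density has a nowhere vanishing Fourier transform, so $v=0$, a contradiction.

By the Hahn--Banach theorem, there is then a signed measure $\xi$ of total variation at most $C_\zeta$ with $u(X_0)=\int Ku\,\dif\xi$ on $\cP_L$. Apply this to $u(Q\,\cdot)$, take absolute values and integrate over $Q\in O(d)$. This gives \eqref{eq-reverse} for $s=1$.

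If $u\in\cP_L$ and $Ku\geq0$, the symmetry of $K$ and \eqref{eq-reverse} give
\begin{align*}
\int uf_0\,\dif\lambda&=\int(Ku)f_0\,\dif\lambda+\int u(f_0-Kf_0)\,\dif\lambda\\
&\geq\big(\min f_0-C_\zeta\|f_0-Kf_0\|_\infty\big)\|Ku\|_1.
\end{align*}
This is nonnegative for large $n$, because $f_0$ is continuous and positive. As $K1=1$, it follows that $\int uf_0\,\dif\lambda\geq\min_GKu(G)$ for all $u\in\cP_L$. By the separating hyperplane theorem, some probability measure $P^*$ satisfies $\int Ku\,\dif P^*=\int uf_0\,\dif\lambda$ for all $u\in\cP_L$.

By \eqref{eq-match}, Lemma \ref{lem-denom} applies to this $P^*$ with $q^*=q_0$ and $\epsilon=0$. Since $L^{D_*}\log n\leq L^{D_*+1}=o(k^a)$, its lower bound is at least $e^{-Ck^a}$ for large $n$. The tail condition on $\pi_{\bkappa}$ and Fubini's theorem now give, for a large constant $C_2$ that does not depend on $\zeta$,
\begin{equation}
\label{eq-kappa}
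E\,\Pi_n(\|\bkappa\|>C_2k)\leq Cn^{-2}+e^{-k^a}.
\end{equation}
This is summable, because $k^a\geq\zeta^a(\log n)^{2a}$ and $a>1$.

Under $g(\cdot,G,\bkappa)$, the mean of $X$ is $G\diag(\rho_1,\ldots,\rho_p)$ with $|\rho_j|\leq1$. To see this, take $G$ to be the first $p$ columns of the identity. The law of $X$ is then unchanged by reversing the sign of row $j$, together with that of column $j$ if $j\leq p$. So the Kullback--Leibler divergence between the kernels at $G$ and $G'$ is
\[
\sum_j\kappa_j\rho_j\big(1-(G^TG')_{jj}\big)\leq\|\bkappa\|\,\|G-G'\|^2/2.
\]
By Pinsker's inequality, a location mixture with $\|\bkappa\|\leq C_2k$ satisfies $\|f(Q\,\cdot)-f\|_1\leq C\sqrt k\,\|Q-I\|$. With $\delta=\zeta^{-1/4}/L$, this gives $\|\bar f-\cA_\delta\bar f\|_1\leq C\zeta^{1/4}$. If also $W_1(\bar F,\bar F_0)\leq M/L_n$, then by \eqref{eq-smooth},
\[
\|\cA_\delta(\bar f-\bar f_0)\|_1\leq CW_1(\bar F,\bar F_0)/\delta\leq C\zeta^{1/4}.
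\]
Finally, $\|\bar f_0-\cA_\delta\bar f_0\|_1\to0$. By \eqref{eq-kappa}, Theorem \ref{th-post} and the Borel--Cantelli lemma,
\[
\Pi_n\big(\|\bar f-\bar f_0\|_1>C\zeta^{1/4}\big)\to0\quad\text{almost surely}.
\]
Since $\zeta$ is arbitrary and $d_H^2\leq\|\cdot\|_1$, the theorem follows.
\end{proof}

\end{document}
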